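# Mortal Multi-Armed Bandits: A Short Proof of the Reward Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mortal bandit, arms expire and new ones take their place. The main theorem of Chakrabarti, Kumar, Radlinski and Upfal bounds the long-run mean reward of every algorithm by the maximum of an explicit function $\Gamma$. We prove it in a few lines, by subtracting this maximum from each reward and checking that no arm yields a surplus in expectation. The proof uses only independence and linearity of expectation. It gives a bound at every finite horizon and allows any budget distribution with finite mean. The same calculation shows that a threshold algorithm attains the bound.

## 1 Introduction

An online ad can be shown only while its campaign lasts. A system that selects ads therefore keeps losing the good ones it has found, and must keep spending impressions to find others. Chakrabarti et al. [1] introduced the *mortal multi-armed bandit* to measure this cost. Their Theorem 1 bounds the long-run mean reward of any algorithm, and their Theorem 6 states that a threshold algorithm matches the bound when rewards are deterministic.

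The upper bound is the harder half, because an algorithm may interleave arms, abandon them and return to them adaptively. Earlier arguments deal with this by concentration inequalities or by determining the structure of an optimal algorithm.

We need neither. Let $\gamma$ be the claimed bound, and charge $\gamma$ for each pull. Once an arm has been tried, the most profitable course is to exhaust it if its payoff exceeds $\gamma$ and to drop it otherwise. The expected profit from doing so is a positive multiple of $\Gamma(\gamma)-\gamma$. This is at most zero because $\gamma$ is the maximum of $\Gamma$.

## 2 Modeling mortal arms

Arm $i$ has a *payoff* $X_i\in[0,1]$ and a *budget* $L_i\in\{1,2,\dots\}$. The payoffs are distributed as a variable $X$ with distribution function $F$. The budgets have a common distribution with mean $L<\infty$, and all these variables are independent. In [1] the budgets are geometric with parameter $p=1/L$.

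A possibly randomized algorithm pulls one live arm per step. Under *budgeted death*, arm $i$ expires after $L_i$ pulls. Under *timed death*, every live arm instead expires independently with probability $p$ after each step. A pull of arm $i$ earns $X_i$ in the *state-aware* case, and a Bernoulli reward with mean $X_i$ in the *state-oblivious* case. Unless we say otherwise, we consider the state-aware case with budgeted death. Let $S_t$ be the total reward in $t$ steps, and let $\bar\mu(t)$ be the supremum of $E[S_t]/t$ over all algorithms.

An arm is *revealed* when the algorithm first pulls it or learns anything about it. Each newly revealed arm is a fresh independent draw. Number the arms in the order they are revealed, and let $N$ be the number revealed within $t$ steps. Whether an $i$-th arm gets revealed is settled before that arm is drawn. Hence:

**(A)** Conditioning on $N\ge i$ does not change the distribution of $(X_i,L_i)$.

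Budgets may be announced before an arm is pulled, as in the pool of $k$ live arms in [1]. An unpulled arm cannot exhaust its budget, so it is still in the pool. Hence:

**(B)** At any time, at most $k$ revealed arms have never been pulled.

The model with an unlimited supply of new arms, each revealed when it is chosen, satisfies (B) with $k=0$. The upper bound uses nothing about the supply of arms beyond (A) and (B), so it covers both versions.

## 3 Related work

The proof sketch in [1] separates first pulls from repeat pulls. It uses Wald's equation and a Chernoff bound to count the arms needed for the repeat pulls, and a second Chernoff bound to control their payoffs through a quantile of $F$. It then takes limits in two auxiliary parameters and leaves a final calculation to the reader. The other death and reward models are handled by reductions, proved in [2].

An unpublished note [3] treats infinitely many arms with general budgets of mean $L$. It quotes a limit theorem for alternating renewal processes, and its first step is to show that an optimal algorithm pulls each arm either once or until it expires. (We have consulted only the note's opening statements and the start of its plan of proof.) Later work by Tracà, Rudin and Yan [7] bounds the regret of particular algorithms that use information about lifetimes.

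The ideas we use are classical. Turning a ratio into a difference by subtracting its optimal value is standard in fractional programming [4]. Charging a fair price per pull is the idea of Weber's proof of the Gittins index theorem [8]. The argument closest in form to ours is Lemma 1 of Kleinberg, Waggoner and Weyl [5], on Weitzman's search problem [9]. It too combines a pointwise inequality with the independence of an item's value from the decision to inspect it. Our last step is the usual proof of Wald's equation, and equation (4) below is a reservation-wage equation of the kind found in job search [6]. Our contribution is to apply these ideas to the theorem of [1]. No result from these works is assumed.

## 4 Upper bound on the mean reward

For $\mu\in[0,1]$, let $D(\mu)=1+(L-1)\Pr(X>\mu)$, and define

$$
\Gamma(\mu)=\frac{E[X]+(L-1)\,E[X\mathbf 1\{X>\mu\}]}{D(\mu)},
\qquad
\gamma=\sup_{\mu\in[0,1]}\Gamma(\mu). \tag{1}
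$$

This is the function of [1], up to a convention at atoms of $F$ that does not affect $\gamma$.¹ Since $0\le\Gamma\le1$, we have $\gamma\in[0,1]$. Clearing the denominator gives, for every real $c$,

$$
E[X-c]+(L-1)\,E[(X-c)\mathbf 1\{X>\mu\}]=D(\mu)\,(\Gamma(\mu)-c). \tag{2}
$$

**Theorem 1.** *In the state-aware case with budgeted death, $\bar\mu(t)\le\gamma+k/t$ for every $t\ge1$. In particular, $\limsup_{t\to\infty}\bar\mu(t)\le\gamma$.*

*Proof.* Write $z^+=\max(z,0)$, and set

$$
C_i=(X_i-\gamma)+(L_i-1)(X_i-\gamma)^+ .
$$

Since $X_i$ and $L_i$ are independent, (2) with $\mu=c=\gamma$ gives

$$
E[C_i]=D(\gamma)\,(\Gamma(\gamma)-\gamma)\le0. \tag{3}
$$

Fix an algorithm, and let $n_i\le L_i$ be the number of times it pulls arm $i$ in $t$ steps. If $n_i\ge1$, then $n_i(X_i-\gamma)\le C_i$. By (B), at most $k$ revealed arms have $n_i=0$, and for these $n_i(X_i-\gamma)=0\le C_i+1$. Thus $N\le t+k$, and

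$$
S_t-\gamma t=\sum_{i=1}^{N}n_i(X_i-\gamma)\le k+\sum_{i=1}^{t+k}\mathbf 1\{N\ge i\}\,C_i .
$$

By (A) and (3), the $i$-th term of the last sum has expectation $\Pr(N\ge i)\,E[C_i]\le0$. Hence $E[S_t]\le\gamma t+k$. $\square$

This completes the proof of the bound. Lemma 3 below shows that the supremum in (1) is a maximum. Theorem 6 shows that $\bar\mu(t)$ converges to $\gamma$ when new arms are always available, as [1] assumes.

The other models need no reductions, since the same proof applies to them.

**Corollary 2.** *Theorem 1 also holds in the state-oblivious case. Under timed death, $\bar\mu(t)\le\gamma$ for every $t$, with either kind of reward.*

*Proof.* Given the payoffs and the past, a Bernoulli reward has mean equal to the payoff of the arm pulled. So $E[S_t]=E[\sum_i n_iX_i]$, which is the quantity bounded above.

Under timed death, number the arms in order of first pull, and let $N$ count the arms pulled in $t$ steps. Let $L_i$ be the number of steps for which arm $i$ is alive, starting with the step of its first pull. Then $1\le n_i\le L_i$ for $i\le N$. When arm $i$ is first chosen, neither its payoff nor its future death coins have affected the run. Conditionally on $N\ge i$, therefore, $X_i$ has distribution $F$ and $L_i$ is an independent geometric variable with mean $L$. The proof of Theorem 1 now applies with $k=0$. $\square$

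The bound can be computed from a single equation.

**Lemma 3.** *We have $\Gamma(\gamma)=\gamma$, and $\gamma$ is the unique solution of*

$$
\gamma=E[X]+(L-1)\,E[(X-\gamma)^+]. \tag{4}
$$

*Proof.* For every $\mu$ we have $(X-\gamma)\mathbf 1\{X>\mu\}\le(X-\gamma)^+$. So (2) and (3) give

$$
D(\mu)(\Gamma(\mu)-\gamma)\le E[C_1]\le0 .
$$

Since $1\le D\le L$, the left side has supremum $0$ over $\mu$. Hence $E[C_1]=0$, which is (4), and (3) gives $\Gamma(\gamma)=\gamma$. The solution is unique because the left side of (4) is strictly increasing in $\gamma$ and the right side is nonincreasing. $\square$

We apply this to the two examples in [1], with $L=1/p$ and $0<p<1$.

**Corollary 4.** *If $X=1$ with probability $p$ and $X=1-\delta$ otherwise, where $0<\delta\le1$, then $\gamma=1-\delta(1-p)/(2-p)$.*

*Proof.* On $[1-\delta,1]$, equation (4) reads $\gamma=1-\delta(1-p)+(1-p)(1-\gamma)$. The stated value lies in this interval and solves it. $\square$

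Corollary 4 of [1] states the smaller bound $1-\delta+\delta p$, which equals $E[X]$. Theorem 6 below shows that this constant must be replaced by the one above. The conclusion of constant regret per step is unaffected, since $1-\gamma>\delta/3$ when $p<1/2$.

**Corollary 5.** *If $X$ is uniform on $[0,1]$, then $\gamma=1/(1+\sqrt p)=(1-\sqrt p)/(1-p)$.*

*Proof.* Equation (4) reads $2\gamma=1+(L-1)(1-\gamma)^2$, that is, $\gamma^2=L(1-\gamma)^2$. Take square roots. $\square$

This example also shows that some condition like (B) is needed for the theorem to be true. An algorithm allowed to inspect unboundedly many geometric budgets for free could use only arms with budget at least $t$. By keeping the first such arm whose payoff exceeds $1-\epsilon$, it would earn at least $(1-\epsilon)(t-1/\epsilon)$ in expectation. Then $\bar\mu(t)$ would tend to $1>\gamma$.

## 5 An algorithm that attains the bound

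Assume now, as in [1], that an unpulled arm is always available. The *threshold algorithm* with parameter $\mu$ repeats two steps:

1. Pull a new arm, chosen without regard to its budget.
2. If its payoff exceeds $\mu$, keep pulling it until it expires.

When $\mu$ maximizes $\Gamma$, this is the algorithm DETOPT of [1]. By Lemma 3, one may take $\mu=\gamma$.

**Theorem 6.** *In the state-aware case, under either death model, the threshold algorithm satisfies $E[S_t]/t\to\Gamma(\mu)$. Consequently,*

$$
\lim_{t\to\infty}\bar\mu(t)=\max_\mu\Gamma(\mu).
$$

*Proof.* The algorithm uses no information about unpulled arms, so we may regard each arm as revealed at its first pull. Under timed death, define $L_i$ as in Corollary 2. If run forever, the algorithm spends

$$
T_i=1+(L_i-1)\mathbf 1\{X_i>\mu\}
$$

consecutive steps on arm $i$. Put $g=\Gamma(\mu)$. By (2), $E[T_i(X_i-g)]=0$.

Let $Q=T_1+\dots+T_N-t\ge0$ be the number of pulls of the last arm that fall after step $t$. Then

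$$
S_t-gt=\sum_{i=1}^{t}\mathbf 1\{N\ge i\}\,T_i(X_i-g)-Q\,(X_N-g).
$$

By (A), the sum has expectation zero, so $|E[S_t]-gt|\le E[Q]$. For every $m>0$,

$$
Q\le\max_{i\le t}L_i\le m+\sum_{i=1}^t(L_i-m)^+ .
$$

Thus $\limsup_t E[Q]/t\le E[(L_1-m)^+]$, which tends to $0$ as $m\to\infty$ because $L<\infty$. This proves the first claim. The second follows by taking $\mu=\gamma$ and applying Theorem 1 or Corollary 2. $\square$

## 6 Conclusions

The reward bound for mortal bandits follows from the inequality $\Gamma(\gamma)\le\gamma$, applied once to each arm. The argument needs no concentration inequality, renewal theorem or description of an optimal algorithm, and it uses the budget distribution only through its mean. When arms are revealed only as they are chosen, the bound holds at every horizon with no error term.

## Footnotes

¹ In [1], the term $E[X\mathbf 1\{X>\mu\}]$ appears as $(1-F(\mu))E[X\mid X\ge\mu]$, read as $0$ when $F(\mu)=1$. The latter is never larger, and the two agree at $\mu=1$ and at every $\mu$ that is not an atom of $F$. Non-atoms are dense and our $\Gamma$ is right-continuous, so the two versions of $\Gamma$ have the same supremum.
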